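\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lmax}{\ell_{max}}
\newcommand{\reps}{\mathit{reps}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\due}{\mathit{due}}

\begin{document}

\title{A Short Proof of Fault-Tolerant Recognition \\ of Hierarchical Concepts in Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lynch's theorem that layered networks with several neurons per concept recognize hierarchical concepts from partial information, despite random initial failures. The proof is for the most general of her three networks, which has low connectivity and lateral edges. Her two feed-forward theorems follow from it.

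The idea is to pool the incoming edges of a neuron into sets, called quorums, before counting failures. One inequality bounds the size of every quorum, and the first missed firing in an execution points to a quorum with too few survivors. All of the original parameters are kept, and the input may still be chosen after the failures. The argument also gives a better error bound: the exponent in the term for non-input neurons is multiplied by the number of children needed to support a concept.
\end{abstract}

\section{Introduction}

This paper concerns the problem of recognizing a hierarchically-structured concept in a layered Spiking Neural Network, when only some parts of the concept are shown and the network itself is unreliable.

Lynch and Mallmann-Trenn introduced the problem in~\cite{LM21}, with one reliable neuron per concept, and added overlap and feedback in~\cite{LM23}. In~\cite{Multi}, Lynch gave each concept $m$ representative neurons ($\reps$), each of which may fail at random. She proved that recognition succeeds with high probability in feed-forward networks with high connectivity, in feed-forward networks with low connectivity, and in networks where lateral edges make up for missing forward edges \cite[Theorems 5.1, 6.1 and 7.1]{Multi}.

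The third result is the most general. Its proof counts surviving neighbors separately for each child concept, for each of two Classes of neurons, and for the lateral edges. That leads to four families of bad events and six survival lemmas. A three-part induction with two base cases then adds the counts back together, one Class at a time. The non-firing half is sketched, with a reference to~\cite{LM23}.

Lynch later simplified the analysis using levels of abstraction~\cite{Single,Abs}; these are the closest earlier works that we know. They compare the unreliable network with two reliable ones, one for firing and one for non-firing. Both take the survival conditions as hypotheses, so the probability bounds still rest on~\cite{Multi}. Also, \cite{Single} is limited to feed-forward networks, and \cite{Abs} requires a neuron to receive a full share of edges from every source, so neither treats lateral edges that replace forward ones.

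In this paper, we add up edges first and count failures afterwards. Suppose that $j$ of the $k$ children of a concept are needed to support it. For a $\mathit{rep}$ $v$ and a choice of $j$ children, we place in one \emph{quorum} all the neighbors, forward or lateral, on which $v$ can rely if those children are supported. Both Classes satisfy the same lower bound on quorum size. Once this has been checked, in one line, the firing proof has no case analysis on Classes, no sums over children, and no auxiliary networks.

The child-by-child analysis in~\cite{Multi} guards against a badly chosen input. We do this instead by a union bound over all $\binom{k}{j}$ choices of children. This looks more expensive, but it costs nothing: if $y$ is the tail bound for one child, then $y^j$ is the tail bound for a quorum, and
\[
\binom{k}{j} y^j \leq (ky)^j \leq ky \qquad \text{whenever } ky \leq 1.
\]
When $ky > 1$, the bound to be proved is vacuous.

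Our contribution is this pooling step and the shorter proof that it allows. The model and the use of Chernoff and union bounds are from~\cite{Multi}. The invariant that \emph{every} surviving $\mathit{rep}$ of a supported concept fires is also Lynch's; see \cite[Claim 6.10]{Multi} and the induction on time in \cite[Theorem 4.1]{Abs}. Our non-firing proof writes out the counting argument indicated in~\cite{Multi,LM23}. Ordering vertices so that each has enough earlier neighbors is a standard device for threshold processes; see, for example,~\cite{ABW}. The proofs use no result from any of these papers.

\paragraph{Roadmap:}
Sections~\ref{sec:concepts}--\ref{sec:problem} recall the definitions of~\cite{Multi}. Section~\ref{sec:lateral} states and proves the main theorem, and Section~\ref{sec:ff} derives the two feed-forward theorems. Section~\ref{sec:conclusions} has closing remarks. Appendix~\ref{app:chernoff} proves the one tail bound that we need.

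\section{Concept Model}
\label{sec:concepts}

Fix positive integers $k$ and $\lmax$, and reals $0 \leq r_1 \leq r_2 \leq 1$. A \emph{concept hierarchy} $\mathcal C$ is a forest whose nodes, the \emph{concepts}, lie in levels $C_0,\ldots,C_{\lmax}$. Its $k$ roots form $C_{\lmax}$, and each concept at level $\ell \geq 1$ has exactly $k$ children, all at level $\ell-1$. We count a concept among its own \emph{descendants}.

\begin{definition}[\textbf{Supported}]
For $B \subseteq C_0$ and $r \in [0,1]$, the set $\supp_r(B)$ is built from the bottom up. A level $0$ concept belongs to it exactly if it is in $B$. A higher concept belongs to it exactly if at least $rk$ of its children do.
\end{definition}

\section{Layered Network Model}
\label{sec:networks}

A network has neurons in layers $0,\ldots,\lmax$; those in layer $0$ are the \emph{input neurons}. A \emph{forward} edge goes from one layer to the next, and a \emph{lateral} edge joins two neurons of one non-input layer. A network without lateral edges is \emph{feed-forward}. During recognition all weights are fixed at $0$ or $1$, and we write $u \to v$ if there is a weight $1$ edge from $u$ to $v$.

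Each level $\ell$ concept $c$ has a set $\reps(c)$ of $m$ neurons in layer $\ell$, and these sets are pairwise disjoint. For a set $J$ of concepts, $\reps(J) = \bigcup_{c \in J} \reps(c)$.

Before the execution, each neuron independently \emph{survives} with probability $p$ and otherwise \emph{fails}. Failed neurons never fire. The environment controls the firing of input neurons. A surviving non-input neuron $v$ is silent at time $0$, and fires at time $t \geq 1$ exactly if at least $\tau$ neurons $u$ with $u \to v$ fire at time $t-1$. Here $\tau$ is the \emph{threshold}.\footnote{Initial silence is explicit in Sections 5.2 and 6.2 of~\cite{Multi}. It is implicit in Section 7.2, where the non-firing guarantee at time $0$ depends on it.}

\section{Problem Definitions}
\label{sec:problem}

A set $B \subseteq C_0$ is \emph{presented} at time $t$ if the input neurons firing at time $t$ are exactly the survivors in $\reps(B)$. The recognition problems have an approximation parameter $\epsilon$ and error bounds $\delta_0,\ldots,\delta_{\lmax}$. In~\cite{Multi}, an adversary may pick $B$ after seeing the failures, so we place the quantifier on $B$ inside the probability.

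\begin{definition}[\textbf{Recognition in networks with lateral edges}]
\label{def:lateral}
Consider executions in which a set $B \subseteq C_0$ is presented at all times $t \geq 0$. The network \emph{$(r_1,r_2)$-recognizes} $\mathcal C$ if, for every $\ell$ and every $c \in C_\ell$:
\begin{enumerate}
\item \emph{Firing:} With probability at least $1-\delta_\ell$, for every $B$ with $c \in \supp_{r_2}(B)$, there are at least $(1-\epsilon)m$ neurons in $\reps(c)$ that fire at all sufficiently late times.
\item \emph{Non-firing:} Whichever neurons fail, for every $B$ with $c \notin \supp_{r_1}(B)$, the neurons in $\reps(c)$ are silent at all times.
\end{enumerate}
\end{definition}

\begin{definition}[\textbf{Recognition in feed-forward networks}]
\label{def:ff}
For a feed-forward network, Definition~\ref{def:lateral} changes in two ways: $B$ is only assumed to be presented at time $0$, and both conditions refer to firing at time $\ell$.
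\end{definition}

\section{Recognition in Networks with Lateral Edges}
\label{sec:lateral}

The parameters and the network of this section are those of \cite[Section 7]{Multi}.

\subsection{Parameters}
\label{sec:parameters}

We are given $\zeta, a, a_1, a_2 \in [0,1]$ with $a_1 \leq a$ and $a_2 \geq (a-a_1)k$, and nonnegative integers $m_1, m_2$ with $m_1+m_2=m$. We abbreviate
\[
x = \exp\left(-\frac{mp\zeta^2}{2}\right), \qquad K_\ell = \sum_{0 \leq i < \ell} k^i .
\]
Thus a level $\ell$ concept has $K_\ell$ descendants above level $0$, and $K_{\ell+1} = 1 + kK_\ell$. We set:
\begin{itemize}
\item $\epsilon = 1 - p(1-\zeta)$.
\item $\tau = a r_2 k m (1-\epsilon)$.
\item $\delta_\ell = K_{\ell+1}\, x + K_\ell \left( k m_1 x^{a} + k m_2 x^{a_1} + m_2 x^{a_2} \right)$.
\end{itemize}

\subsection{The representation of concept hierarchy $\mathcal C$}
\label{sec:representation}

Let $\mathcal N$ be any network with the following properties, for each concept $d$ above level $0$. First, all weight $1$ edges into $\reps(d)$ come from $\reps$ of $d$ or of its children. Second (the \emph{Class Assumption}), $\reps(d)$ is partitioned into two Classes:
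\begin{itemize}
\item \emph{Class 1} has $m_1$ neurons. Each receives at least $am$ weight $1$ edges from the $\reps$ of each child of $d$.
\item \emph{Class 2} has $m_2$ neurons. Each receives at least $a_1m$ weight $1$ edges from the $\reps$ of each child of $d$, and at least $a_2m$ from the Class 1 $\reps$ of $d$.
\end{itemize}

\subsection{The main theorem}

\begin{theorem}[{Lynch \cite[Theorem 7.1]{Multi}}]
\label{thm:main}
If $r_2 > 0$ and $r_1 \leq a r_2 p(1-\zeta)$, then the network $\mathcal N$ $(r_1,r_2)$-recognizes $\mathcal C$ in the sense of Definition~\ref{def:lateral}.
\end{theorem}

These hypotheses are in force for the rest of the section. The two conditions of the definition are Theorems~\ref{thm:firing} and~\ref{thm:nonfiring} below.

\subsection{Survival lemma}

Let $j = \lceil r_2k \rceil$, so that $1 \leq j \leq k$. Give each $\mathit{rep}$ $v$ a \emph{due time} $\due(v)$. It is $0$ in layer $0$. In layer $\ell \geq 1$, it is $2\ell-1$ for Class 1 and $2\ell$ for Class 2.

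\begin{definition}[\textbf{Quorum}]
The \emph{quorums} of a concept $d$ above level $0$ are the sets
\[
Q(v,J) = \{\, u \in \reps(J \cup \{d\}) : u \to v \text{ and } \due(u) < \due(v) \,\},
\]
where $v \in \reps(d)$ and $J$ is a set of $j$ children of $d$.
\end{definition}

Quorums depend on neither the failures nor the input. Each satisfies
\begin{equation}
\label{eq:size}
|Q(v,J)| \geq jam.
\end{equation}
This is immediate if $v$ is in Class 1. If $v$ is in Class 2, then $|Q(v,J)| \geq ja_1m + a_2m \geq jam$, since $a_2 \geq (a-a_1)k \geq (a-a_1)j$. We make no further use of the Class Assumption.

\begin{lemma}
\label{lem:survival}
For $c \in C_\ell$, let $A$ be the event that $\reps(c)$ has fewer than $(1-\epsilon)m$ survivors, or that some quorum of a descendant of $c$ has fewer than $\tau$ survivors. Then $\Pr(A) \leq \delta_\ell$.
\end{lemma}

\begin{proof}
By the Chernoff bound (Appendix~\ref{app:chernoff}), a fixed set of at least $bm$ neurons has fewer than $(1-\epsilon)bm$ survivors with probability at most $x^b$. Apply this to $\reps(c)$ with $b=1$. Apply it to each quorum with $b = ja$, using~\eqref{eq:size} and $\tau \leq (1-\epsilon)jam$. Each of the $K_\ell$ descendants of $c$ above level $0$ has at most $m\binom{k}{j}$ quorums, so
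\begin{equation}
\label{eq:strong}
\Pr(A) \leq x + K_\ell\, m \binom{k}{j} x^{ja}.
\end{equation}
It follows that
\begin{equation}
\label{eq:weak}
\Pr(A) \leq x + K_\ell\, m\, k x^{a}.
\end{equation}
Indeed, if $kx^a \leq 1$, then $\binom{k}{j}x^{ja} \leq (kx^a)^j \leq kx^a$. If $kx^a > 1$, then the right side of~\eqref{eq:weak} exceeds $1$, except when $K_\ell = 0$, and then the two bounds coincide. Finally, the right side of~\eqref{eq:weak} is at most $\delta_\ell$, because $m = m_1+m_2$ and $x^a \leq x^{a_1}$.
\end{proof}

\subsection{Proof of guaranteed firing}

\begin{theorem}
\label{thm:firing}
Let $c \in C_\ell$. Outside the event $A$ of Lemma~\ref{lem:survival}, and hence with probability at least $1-\delta_\ell$, the following holds for every $B$ with $c \in \supp_{r_2}(B)$. If $B$ is presented at all times, then at least $(1-\epsilon)m$ neurons in $\reps(c)$ fire at all times $t \geq 2\ell$.
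\end{theorem}

\begin{proof}
Fix a failure pattern outside $A$, and then fix $B$. Let $W$ be the set of surviving $\reps$ of those descendants of $c$ that lie in $\supp_{r_2}(B)$. Since $W$ includes at least $(1-\epsilon)m$ $\reps$ of $c$, it is enough to show that each $v \in W$ fires at every time $t \geq \due(v)$.

If not, take a counterexample $(v,t)$ with $t$ least, say with $v \in \reps(d)$. Input neurons in $W$ always fire, so $d$ is above level $0$ and $t \geq 1$. As $d \in \supp_{r_2}(B)$, there is a set $J$ of $j$ children of $d$ in $\supp_{r_2}(B)$. The quorum $Q(v,J)$ has at least $\tau$ survivors. They lie in $W$ and are due by time $t-1$, so they all fire at time $t-1$, by the choice of $t$. Then $v$ fires at time $t$, a contradiction.
\end{proof}

\subsection{Proof of guaranteed non-firing}

\begin{theorem}
\label{thm:nonfiring}
Let $B$ be presented at all times. Whichever neurons fail, no $\mathit{rep}$ of a concept outside $\supp_{r_1}(B)$ ever fires.
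\end{theorem}

\begin{proof}
If not, let $t$ be the first time at which such a neuron fires, say $v \in \reps(d)$. The $\reps$ of level $0$ concepts outside $B$ never fire, so $d$ is above level $0$ and $t \geq 1$. At time $t-1$, the $\reps$ of $d$ and of its children outside $\supp_{r_1}(B)$ are all silent. Fewer than $r_1k$ children remain. So the number of neurons $u \to v$ that fire at time $t-1$ is less than $r_1km \leq a r_2 k m p(1-\zeta) = \tau$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Recognition in Feed-Forward Networks}
\label{sec:ff}

The \emph{low connectivity} networks of~\cite{Multi} are those of Section~\ref{sec:representation} with $m_2=0$ and no lateral edges. The \emph{high connectivity} networks have, in addition, $a=1$. In both, $\tau$ and $\epsilon$ are as in Section~\ref{sec:parameters}.

\begin{corollary}[{Lynch \cite[Theorems 6.1 and 5.1]{Multi}}]
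If $r_2>0$ and $r_1 \leq a r_2 p(1-\zeta)$, then these networks $(r_1,r_2)$-recognize $\mathcal C$ in the sense of Definition~\ref{def:ff}, with $\delta_\ell = K_{\ell+1}x + K_\ell\, km x^a$ for low connectivity and $\delta_\ell = K_{\ell+1}x$ for high connectivity.
\end{corollary}

\begin{proof}
Fix the failures. Without lateral edges, the firing pattern of layer $\ell$ at time $t+\ell$ is a function of the pattern of layer $0$ at time $t$, and the function does not depend on $t$. So layer $\ell$ has the same pattern at time $\ell$ when $B$ is presented at time $0$ as it has at time $2\ell$ when $B$ is always presented. Theorems~\ref{thm:firing} and~\ref{thm:nonfiring} therefore give both conditions, with error probability at most $\Pr(A)$.

For low connectivity, the stated $\delta_\ell$ is that of Lemma~\ref{lem:survival}. For high connectivity, $Q(v,J) = \reps(J)$ does not depend on $v$, so a concept has only $\binom{k}{j}$ quorums. The factor $m$ then drops out of~\eqref{eq:strong} and~\eqref{eq:weak}, leaving $\Pr(A) \leq x + K_\ell kx = K_{\ell+1}x$.
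\end{proof}

\section{Conclusions}
\label{sec:conclusions}

\paragraph{Summary:}
We have proved all three recognition theorems of~\cite{Multi}, with their original thresholds, error bounds and timing. The firing half needs a lower bound on the size of a quorum, one union bound, and a look at the first missed firing. The non-firing half needs a look at the first false firing. The savings are in the general theorem and in treating the three together; for high connectivity alone, the original firing proof is already short.

\paragraph{Discussion:}
The proof gives more than was asked, in two ways. First, $\delta_\ell$ may be replaced by the right side of~\eqref{eq:strong}, which does not involve $a_1$, $a_2$, $m_1$ or $m_2$. Take the values used in \cite[Section 6.4]{Multi}, namely $k=\ell=4$, $m=640$, $p=31/32$, $\zeta=1/4$ and $a=3/4$, for which the low connectivity formula gives $\delta_4 \approx 0.11$. With $r_2=1/2$, bound~\eqref{eq:strong} is
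\[
e^{-19.375} + 85 \cdot 640 \cdot 6 \cdot e^{-29.0625} < 10^{-7}.
\]

Second, the Class Assumption enters only through~\eqref{eq:size}. It can be replaced by the existence of any nonnegative integer due times, equal to $0$ exactly on the input layer, for which~\eqref{eq:size} holds. The time $2\ell$ then becomes the largest due time in $\reps(c)$. For example, the $\reps$ of a concept may form many Classes, each drawing on lateral edges from earlier ones.

\paragraph{Future work:}
We have not addressed learning, and the learning conjectures in \cite[Section 9]{Multi} are untouched. Lynch notes that algorithms based on the assembly calculus might not establish the Class Assumption exactly. The weaker condition~\eqref{eq:size} may be an easier target for them.

\begin{thebibliography}{9}

\bibitem{ABW}
E.~Ackerman, O.~Ben-Zwi, and G.~Wolfovitz.
Combinatorial model and bounds for target set selection.
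\emph{Theoretical Computer Science}, 411:4017--4022, 2010.

\bibitem{Multi}
N.~Lynch.
Multi-neuron representations of hierarchical concepts in spiking neural networks.
arXiv:2401.04628, 2024. Numbering refers to the version dated March 21, 2025.

\bibitem{Single}
N.~Lynch.
Using single-neuron representations for hierarchical concepts as abstractions of multi-neuron representations.
arXiv:2406.07297, 2024.

\bibitem{Abs}
N.~Lynch.
Abstraction in neural networks.
arXiv:2408.02125, 2024.

\bibitem{LM21}
N.~Lynch and F.~Mallmann-Trenn.
Learning hierarchically-structured concepts.
\emph{Neural Networks}, 143:798--817, 2021.

\bibitem{LM23}
N.~Lynch and F.~Mallmann-Trenn.
Learning hierarchically-structured concepts II: Overlapping concepts, and networks with feedback.
In \emph{SIROCCO}, 2023. arXiv:2304.09540.

\end{thebibliography}

\appendix

\section{Chernoff bound}
\label{app:chernoff}

We include the textbook argument, in a form that does not require $bm$ to be an integer. Let $b \geq 0$, let $X$ count the survivors among $N \geq bm$ neurons, and put $\mu = bmp \leq Np$. Since $1-e^{-\zeta} \geq \zeta - \zeta^2/2 \geq 0$,
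\[
\mathbb E\left[e^{-\zeta X}\right] = \left(1-p(1-e^{-\zeta})\right)^N \leq e^{-Np(1-e^{-\zeta})} \leq e^{-\mu(\zeta-\zeta^2/2)} .
\]
As $(1-\epsilon)bm = (1-\zeta)\mu$, Markov's inequality gives
\[
\Pr\left[X \leq (1-\epsilon)bm\right] \leq e^{\zeta(1-\zeta)\mu}\, \mathbb E\left[e^{-\zeta X}\right] \leq e^{-\mu\zeta^2/2} = x^b .
\]

\end{document}
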